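# On local separation conditions for unbalanced clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral-norm guarantees for clustering require every two cluster means to be separated by a multiple of the noise level of the whole data set. Awasthi and Sheffet asked whether the requirement for a pair of clusters can depend on that pair alone. This was known for clusters of nearly equal size, and we answer the question for arbitrary sizes. A deterministic polynomial-time algorithm outputs a short list that approximates every locally separated cluster, without knowing the number, sizes or scales of the clusters. The error is optimal up to a constant, and the list length up to a logarithmic factor. A list is unavoidable, since local separation does not determine the partition. When the clusters have no internal gaps, as for large log-concave samples, we recover the partition itself, and a local proximity condition makes the recovery exact. We also show that the local condition that ignores cluster sizes is insufficient, even for list recovery. The main tool is a one-block version of the semidefinite relaxation of Amini and Levina.

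## 1 Introduction

Kumar and Kannan [12] showed that many guarantees for learning mixtures follow from one deterministic condition on the data. Let $a_1,\dots,a_n\in\mathbb R^d$ be partitioned into clusters $T_1,\dots,T_K$ with sizes $n_r$ and distinct means $\mu_r$, and put $h_{rs}=\|\mu_r-\mu_s\|$. Subtract from each point the mean of its cluster. Let $W_{\rm all}$ be the squared spectral norm of the resulting $n\times d$ matrix, and $W_r=n_r\sigma_r^2$ that of its rows in $T_r$. Awasthi and Sheffet [3] proved that the partition can be approximately recovered if, for a large constant $C$,

$$h_{rs}\ge C\sqrt{K\,W_{\rm all}}\,\big(n_r^{-1/2}+n_s^{-1/2}\big)\qquad\text{for all } r\ne s. \tag{1.1}$$

Under (1.1), one large or diffuse cluster raises the separation required of every pair, however far away it lies. The paper [3] ends by asking for a condition on $h_{rs}$ that involves only $T_r$ and $T_s$. The candidate that their question suggests is

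$$h_{rs}\ge C\sqrt K\,(\sigma_r+\sigma_s). \tag{1.2}$$

A similar issue arises in the stochastic block model. There, Amini and Levina [2] replaced the single size constraint of earlier semidefinite programs (SDPs) by one row-sum constraint per node. Their relaxation, SDP-1, gives each community its own threshold, so a global assortativity condition becomes a local one. Li, Li, Ling, Strohmer and Wei [13] applied SDP-1 to Euclidean data and answered the question of [3] for clusters of equal size. Diakonikolas, Kane, Lee and Pittas [8] handled mixtures with nearly equal weights under (1.2). For general weights they need $h_{rs}\gtrsim(\sigma_r+\sigma_s)\sqrt{n/n_{\min}}$, which again involves the whole data set.

Here we treat arbitrary sizes. We show that (1.2) is then insufficient, and that it is enough to restrict the norm in (1.1) to the pair:

$$h_{rs}\ge C\sqrt{K\,(W_r+W_s)}\,\big(n_r^{-1/2}+n_s^{-1/2}\big). \tag{1.3}$$

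For equal sizes, (1.2) and (1.3) agree up to constants. Our actual hypothesis is weaker than (1.3) and than the condition of [8]. It concerns one cluster at a time, so the other clusters need not be separated from each other.

The method follows the idea of [2], namely to impose node by node what would usually be imposed in aggregate. We apply it to both the size and the position of a single block. Distant clusters then have almost no influence on the relaxation, whatever their mass, and a rough estimate of a cluster mean can be refined one scale at a time.

Section 2 defines the separation condition, and Section 3 gives the relaxation and the algorithm. Section 4 states the guarantees, compares them with earlier ones, and proves the main theorem. Counterexamples are in Section 5, log-concave mixtures in Section 6, and open questions in Section 7. The appendices contain the passage from the list to a partition.

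**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The relation $X\succeq0$ means positive semidefinite, and $X\ge0$ is entrywise. The matrix $A_c$ has rows $(a_i-c)^T$. For $w\in[0,1]^n$, let $w(S)=\sum_{i\in S}w_i$, $|w|=w([n])$, and

$$\mu(w)=\frac1{|w|}\sum_i w_ia_i,\qquad M_c(w)=\sum_i w_i(a_i-c)(a_i-c)^T .$$

A nonempty $T\subset[n]$ has indicator $\mathbf 1_T$ and mean $\mu(T)$, and we put $W(T)=\|M_{\mu(T)}(\mathbf 1_T)\|=|T|\,\sigma(T)^2$. The ratio of the largest to the smallest nonzero distance between data points is $\Delta$. As is customary, convex programs of polynomial size are treated as solved exactly. We fix $\alpha=2^{20}$, $\gamma=2^{-20}$ and $\eta_0=2^{-43}$, with no attempt at optimization.

## 2 Isolated clusters

**Definition 2.1 (Isolation and separation).** A set $T\subset[n]$ is *$\eta$-isolated* if its complement can be partitioned into a set $O$ and nonempty sets $T_1,\dots,T_p$ such that $h_s:=\|\mu(T_s)-\mu(T)\|>0$ and

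$$|O|+\sum_{s=1}^p\frac{W(T)+W(T_s)}{h_s^2}\le\eta\,|T|. \tag{2.1}$$

A partition $T_1,\dots,T_K$ of $[n]$ is *$\eta$-separated* if

$$\sum_{s\ne r}\frac{W_r+W_s}{h_{rs}^2}\le\eta\,n_r\qquad\text{for every } r. \tag{2.2}$$

The set $O$ consists of arbitrary outliers. Each cluster of an $\eta$-separated partition is $\eta$-isolated, and (1.3) implies (2.2) with $\eta=C^{-2}$.

The terms in (2.1) are Chebyshev bounds. For a unit vector $u$ and $t>0$,

$$\#\{i\in T:\langle a_i-\mu(T),u\rangle\ge t\}\le W(T)/t^2. \tag{2.3}$$

We will often use the following consequence. Write $\mu=\mu(T)$. If $\|z-\mu\|\ge\|z'-\mu\|+2t$, then

$$\#\{i\in T:\|a_i-z\|\le\|a_i-z'\|\}\le W(T)/t^2. \tag{2.4}$$

Indeed, each such $i$ satisfies $2\langle a_i-\mu,z-z'\rangle\ge\|z-\mu\|^2-\|z'-\mu\|^2\ge2t\|z-z'\|$.

## 3 Relaxing the search for one cluster

### 3.1 The relaxation

Fix an integer block size $m\ge1$ and a scale $\tau>0$. We relax the matrices $\mathbf 1_S\mathbf 1_S^T$, where $S$ has $m$ points, covariance at most $\tau^2I$, and mean near a given point $c$. Let $\mathcal X(c,R)$ be the convex set of symmetric $n\times n$ matrices $X$ that, with $w=\operatorname{diag}(X)$, satisfy

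$$X\succeq0,\quad X\ge0,\quad X\mathbf 1=mw,\quad w\le\mathbf 1,\quad \operatorname{tr}X=m, \tag{3.1}$$

$$\Sigma(X):=\frac1{2m^2}\sum_{i,j}X_{ij}(a_i-a_j)(a_i-a_j)^T\preceq\tau^2I, \tag{3.2}$$

$$(A_cA_c^T)\circ X\preceq mR^2\operatorname{Diag}(w). \tag{3.3}$$

Line (3.1) is SDP-1 for a single block. Such constraints are also familiar from the densest subgraph problem [10]. The matrix $B_c(X):=m^{-2}A_c^TXA_c$ plays the role of $(\mu(S)-c)(\mu(S)-c)^T$.

**Lemma 3.1.** *Let $X\in\mathcal X(c,R)$, and write $X=VV^T$, where $V$ has rows $v_i^T$.*

*(a) We have $M_c(w)\preceq m\tau^2I+mB_c(X)$ and $\operatorname{tr}B_c(X)\le R^2$. Moreover, for every $F\subset[n]$,*

$$\Big\|\sum_{i\in F}(a_i-c)v_i^T\Big\|_F^2\le mR^2\,w(F). \tag{3.4}$$

*(b) If $R'\ge R+\|c-c'\|$, then $X\in\mathcal X(c',R')$.*

*(c) If $|T|\ge m$ and $W(T)\le m\tau^2$, then some $X_T\in\mathcal X(\mu(T),\tau)$ satisfies $B_z(X_T)\succeq(\mu(T)-z)(\mu(T)-z)^T$ for all $z$.*

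*Proof.* (a) Expanding (3.2) and using the row sums gives $\Sigma(X)=M_c(w)/m-B_c(X)$. Constraint (3.3) says that

$$\Big\|\sum_iu_i(a_i-c)v_i^T\Big\|_F^2\le mR^2\sum_iw_iu_i^2\qquad\text{for all }u\in\mathbb R^n. \tag{3.5}$$

Taking $u=\mathbf 1_F$ gives (3.4), and $F=[n]$ gives the trace bound.

(b) Nonnegativity and the row sums give $\|\sum_iu_iv_i\|^2\le\sum_{i,j}X_{ij}(u_i^2+u_j^2)/2=m\sum_iw_iu_i^2$. Now apply the triangle inequality in (3.5).

(c) For each $S\subset T$ of size $m$ we have $M_{\mu(T)}(\mathbf 1_S)\preceq m\tau^2I$. Hence $\mathbf 1_S\mathbf 1_S^T\in\mathcal X(\mu(T),\tau)$. Let $X_T$ be the average of these matrices and apply Jensen's inequality. ∎

**Remark 3.1.** The aggregate form of (3.3) is $\operatorname{tr}B_c(X)\le R^2$. It lets a block at distance $h\gg R$ enter with weight $R^2/h^2$ and dominate $B_c(X)$. Under (3.4), points of small total weight contribute little to $B_c(X)$, wherever they lie. This is what makes the analysis local.

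### 3.2 The algorithm

When $\mathcal X(c,R)\ne\emptyset$, let $\Pi(c,R)$ be a $d\times d$ solution of the convex program

$$\min_{0\preceq\Pi\preceq I}\Big\{\tau^2\operatorname{tr}\Pi+\max_{X\in\mathcal X(c,R)}\langle I-\Pi,B_c(X)\rangle\Big\}. \tag{3.6}$$

It acts as a low-dimensional projection that nearly preserves every plausible cluster mean near $c$.

**Algorithm 1** (centers for block size $m$ and scale $\tau$). Start with $c_i=a_i$ for all $i$ and $R=2^{10}\tau\sqrt m$. While $R\ge2^{10}\tau$, put $\rho=R/64$ and perform the following round.

1. For each $i$ with $\mathcal X(c_i,R)\ne\emptyset$ and each $j\in[n]$, form the candidate $c_i+\Pi(c_i,R)(a_j-c_i)$.
2. Discard the candidates $z$ with $\mathcal X(z,\rho)=\emptyset$. Let $\mathcal Z$ be a maximal subset of the rest with pairwise distances greater than $6\rho$.
3. For each $i$, replace $c_i$ by the point of $\{z\in\mathcal Z:\|z-c_i\|\le R\}$ nearest to $a_i$, if this set is nonempty.
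4. Halve $R$.

Return the points that equal $c_i$ for at least $m/2$ indices $i$.

To turn centers into clusters, define

$$\mathcal W(c,\lambda)=\{w\in[0,1]^n:M_c(w)\preceq\lambda I\},\qquad N(c,\lambda)=\max_{w\in\mathcal W(c,\lambda)}|w|.$$

An *entry* is a triple $(c,\lambda,w)$ in which $w$ attains $N(c,\lambda)$.

Given a minimum size $m_0\ge1$, we build a list $\mathcal L$ of entries. Run Algorithm 1 for every power of two $m\in(m_0/2,n]$, and every integer power of two $\tau$ that lies in $[D/\sqrt{2n},4D]$ for some nonzero distance $D$ between data points. For each center $c$ returned, add an entry with $\lambda=2^{18}m\tau^2$. Also add an entry with $\lambda=0$ for each location $c$ occupied by at least $m_0$ data points.

## 4 Recovery results

The main theorem assumes nothing beyond isolation, and one may take $m_0=1$.

**Theorem 4.1 (Recovery of all isolated clusters).** *The list $\mathcal L$ is computed in deterministic polynomial time and has $O\big((n/m_0)\log(n\Delta)\big)$ entries. For every $\eta\le\eta_0$ and every $\eta$-isolated set $T$ with $|T|\ge m_0$, some entry satisfies*

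$$\|w-\mathbf 1_T\|_1\le C\eta\,|T|,\qquad\|\mu(w)-\mu(T)\|\le C\sqrt\eta\,\sigma(T),$$

*where $C$ is an absolute constant.*

In particular, the set $\{i:w_i\ge1/2\}$ differs from $T$ in at most $2C\eta|T|$ points.

For exact recovery we use the *local proximity condition*

$$\|a_i-\mu_s\|^2-\|a_i-\mu_r\|^2\ge2h_{rs}(\sigma_r+\sigma_s)\qquad\text{for all } i\in T_r,\ s\ne r. \tag{4.1}$$

It says that each point lies on its own side of each bisector, at distance at least $\sigma_r+\sigma_s$ from it.

**Theorem 4.2 (From centers to a partition).** *Let $T_1,\dots,T_K$ be $\eta$-separated, with $\eta\le\eta_0$ and all $n_r\ge m_0$. Then $\mathcal L$ has entries whose centers satisfy*

$$\|c_r-\mu_r\|\le3\sqrt\alpha\,\sigma_r,\qquad r=1,\dots,K. \tag{4.2}$$

*For any centers satisfying (4.2), the following hold.*

*(a) Assigning each point to its nearest center gives sets $\widehat T_r$ with $|\widehat T_r\triangle T_r|\le16\eta\,n_r$ for all $r$.*

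*(b) Under (4.1), a deterministic polynomial-time procedure started from these centers returns $T_1,\dots,T_K$ exactly.*

For fixed $K$, one can therefore enumerate in polynomial time all $\eta_0$-separated partitions satisfying (4.1). There may be several (Section 5). To single one out, we ask that clusters have no internal gaps. An *ellipsoid* is a set $\mathcal E=\{x:(x-c)^TQ(x-c)\le1\}$ with $Q\succeq0$, and $\Lambda\mathcal E$ is its dilation about $c$. We write $T\cap\mathcal E$ for $\{i\in T:a_i\in\mathcal E\}$.

**Definition 4.1 (Gap-free sets).** Let $\Lambda,b\ge1$. A set $T$ is *$(\Lambda,b)$-gap-free* if every ellipsoid with $|T\cap\mathcal E|\ge b$ satisfies $|T\cap\Lambda\mathcal E|\ge\min\{2|T\cap\mathcal E|,\,0.9|T|\}$.

**Theorem 4.3 (Recovery of the partition).** *Let $T_1,\dots,T_K$ be $\eta$-separated with $\eta\le\eta_0/\Lambda^2$. Suppose that each $T_r$ is $(\Lambda,b)$-gap-free and that $n_r\ge m_0\ge3Kb$. Given only the data, $m_0$ and $\Lambda$, a deterministic polynomial-time algorithm returns exactly $K$ centers, and they satisfy (4.2). Conclusions (a) and (b) of Theorem 4.2 therefore apply.*

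### 4.1 Comparison with earlier guarantees

| Reference | Required $h_{rs}$, up to constants | Sizes | Output |
|---|---|---|---|
| [3] | (1.1) | any | partition |
| [13] | (1.2), with a margin of the same order at every point | equal | exact partition |
| [8] | $(\sigma_r+\sigma_s)\sqrt{n/n_{\min}}$ | any | refinement; partition under further assumptions |
| Here | (2.2) | any | list; partition if gap-free |

With a large constant $C$, each of the first three conditions implies (2.2) with $\eta\le2/C^2$. For [3] this follows from $W_r\le W_{\rm all}$. For [8] it follows from $\sum_{s\neq r}(n_r+n_s)n_{\min}/n\le2n_r$.

The gain can be polynomial in $n$. Take two clusters of size $m$, far from a third of size $n-2m$, all with $\sigma_r=1$. Condition (2.2) lets the two small clusters be a constant distance apart, while [3] and [8] require distance of order $\sqrt{n/m}$. The separations in [1, 7, 9] also grow as the weights of the clusters decrease. The margin in (4.1) has neither the factor $\sqrt K$ of [13] nor the global norm of [3].

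The outputs are not all of the same kind. The stronger hypotheses of [3] and [13] determine the partition without further assumptions, and [13] has much better constants. For unequal weights, [8] obtains the partition under a "no large sub-cluster" assumption adapted from [4]. Definition 4.1 serves the same purpose, and we do not claim that either assumption implies the other.

Several ingredients of our proofs have precedents. Trace penalties and recentering at decreasing radii appear in [6]. Testing candidate means by convex feasibility, and scanning scales in increasing order, appear in [8]. Lemma 4.3 is the resilience argument of [15], and the iteration in Appendix A follows [3, 12].

### 4.2 Three general lemmas

The first lemma bounds the weight that a vector with small second moments can place on distant groups.

**Lemma 4.1.** *Let $G_1,\dots,G_p$ be disjoint nonempty sets with $t_s:=\|\mu(G_s)-c\|>0$. Let $w\in[0,1]^n$ satisfy $M_c(w)\preceq\lambda I+B$, with $\lambda\ge0$ and $B\succeq0$. Then*

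$$\sum_sw(G_s)\le4\sum_s\frac{\lambda+W(G_s)}{t_s^2}+\frac{4\operatorname{tr}B}{\min_st_s^2}.$$

*Proof.* Order the groups so that $t_1\le\dots\le t_p$, and put $u_s=(\mu(G_s)-c)/t_s$. Let $P_s$ be the orthogonal projection onto the span of $u_1,\dots,u_s$, with $P_0=0$. The matrix $Q=\sum_s(P_s-P_{s-1})/t_s^2$ satisfies

$$Q\succeq P_s/t_s^2\succeq u_su_s^T/t_s^2,\qquad\operatorname{tr}Q\le\sum_st_s^{-2},\qquad\|Q\|\le t_1^{-2}.$$

By (2.3), at most $4W(G_s)/t_s^2$ points of $G_s$ have $\langle a_i-c,u_s\rangle<t_s/2$. Every other point of the groups has $(a_i-c)^TQ(a_i-c)\ge1/4$. The total weight of these other points is at most $4\langle Q,M_c(w)\rangle\le4\lambda\operatorname{tr}Q+4t_1^{-2}\operatorname{tr}B$. ∎

**Lemma 4.2.** *Let $T$ be $\eta$-isolated, and let $\lambda\le\beta W(T)$ with $\beta\ge1$ and $36\beta\eta\le1$. Suppose some $w^0\in\mathcal W(c,\lambda)$ has $w^0(T)\ge0.8|T|$. Then $\|c-\mu(T)\|\le3\sqrt\beta\,\sigma(T)$, and every $w\in\mathcal W(c,\lambda)$ satisfies*

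$$w(T_s)\le16\beta\,\frac{W(T)+W(T_s)}{h_s^2},\qquad w(T^c)\le16\beta\eta\,|T|.$$

*Proof.* By Cauchy–Schwarz, the $w^0$-weighted mean of $T$ is within $\sqrt{\lambda/w^0(T)}$ of $c$ and within $\sqrt{W(T)/w^0(T)}$ of $\mu(T)$. This gives the first claim. By (2.1), $\sigma(T)^2\le\eta h_s^2$, so $\|c-\mu(T_s)\|\ge h_s/2$. Apply Lemma 4.1 to the single group $T_s$ with $B=0$. Then sum over $s$ and add $|O|$. ∎

**Lemma 4.3.** *If $w,\mathbf 1_T\in\mathcal W(c,\lambda)$ and $\|w-\mathbf 1_T\|_1\le\delta|T|$ with $\delta\le1/2$, then $\|\mu(w)-\mu(T)\|\le5\sqrt{\delta\lambda/|T|}$.*

*Proof.* With $y=w-\mathbf 1_T$,

$$|w|\,\big(\mu(w)-\mu(T)\big)=\sum_iy_i(a_i-c)+\big(c-\mu(T)\big)\sum_iy_i .$$

Since $|y_i|\le w_i+\mathbf 1_T(i)$, Cauchy–Schwarz bounds the norm of the first term by $\sqrt{2\lambda\delta|T|}$. The second has norm at most $\delta|T|\sqrt{\lambda/|T|}$. Divide by $|w|\ge|T|/2$. ∎

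### 4.3 Proof of Theorem 4.1: refining a center across scales

Algorithm 1 has $O(\log n)$ rounds, each with $O(n^2)$ convex programs, and it returns at most $2n/m$ centers. The number of values of $\tau$ is $O(\min\{\log(n\Delta),\,n^2\log n\})$. This gives the running time and the list length.

Fix $T$ and a decomposition as in (2.1). Write $T_0=T$, $\mu_s=\mu(T_s)$, $W_s=W(T_s)$, $\mu=\mu_0$ and $W=W_0$. Suppose first that $W>0$. If $D$ is the diameter of $T$, then $D^2/2\le W\le|T|D^2$. Hence one run of Algorithm 1 has

$$m\le|T|<2m,\qquad W\le m\tau^2\le4W.$$

We analyze this run. By (2.1),

$$|O|+\sum_{s\ge1}\frac{m\tau^2+W_s}{h_s^2}\le8\eta m\le\gamma^2m. \tag{4.3}$$

In every round $\tau^2\le\gamma R^2$, that is, $\tau\le\rho/16$.

**Lemma 4.4 (A better candidate exists).** *If $\|c-\mu\|\le R/2$, then $\mathcal X(c,R)\ne\emptyset$, and $\|c+\Pi(c,R)(a_j-c)-\mu\|\le\rho/2$ for some $j\in T$.*

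*Proof.* By Lemma 3.1(b,c), $X_T\in\mathcal X(c,R)$. We first bound the value of (3.6).

Call $s$ *near* if $s=0$ or $h_s^2\le R^2/\gamma$. Let $P$ be the orthogonal projection onto the span of the vectors $\mu_s-c$ with $s$ near. By (4.3), the sum of $m\tau^2+W_s$ over near $s\ge1$ is at most $\gamma mR^2$. Including $s=0$, we obtain

$$\tau^2\operatorname{tr}P\le2\gamma R^2,\qquad\sum_{s\text{ near}}W_s\le2\gamma mR^2. \tag{4.4}$$

Let $F$ be the union of $O$ and the groups that are not near, and take any $X=VV^T\in\mathcal X(c,R)$. Since $X\in\mathcal X(\mu,2R)$, Lemma 3.1(a) and Lemma 4.1, applied with center $\mu$, give

$$w(F)\le4\gamma^2m+\frac{4\cdot4mR^2}{R^2/\gamma}\le17\gamma m.$$

Let $E$ have rows $(a_i-\mu_s)^T$ for $i\in T_s$ with $s$ near, and zero rows on $F$. By (4.4), $\|E\|^2\le2\gamma mR^2$. For such $i$ we have $(I-P)(a_i-c)=(I-P)(a_i-\mu_s)$. Using $\|V\|_F^2=m$ and (3.4),

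$$m\sqrt{\langle I-P,B_c(X)\rangle}=\|(I-P)A_c^TV\|_F\le\|E\|\sqrt m+\sqrt{mR^2w(F)}\le(\sqrt2+\sqrt{17})\sqrt\gamma\,mR.$$

So $\Pi=P$ shows that the value of (3.6) is at most $33\gamma R^2\le\rho^2/4$.

Now let $\Pi=\Pi(c,R)$. Since $\Pi^2\preceq\Pi$ and $(I-\Pi)^2\preceq I-\Pi$, Lemma 3.1(c) gives

$$\begin{aligned}\frac1{|T|}\sum_{j\in T}\|c+\Pi(a_j-c)-\mu\|^2&=\|(I-\Pi)(\mu-c)\|^2+\frac{\langle\Pi^2,M_\mu(\mathbf 1_T)\rangle}{|T|}\\&\le\langle I-\Pi,B_c(X_T)\rangle+\tau^2\operatorname{tr}\Pi\le\rho^2/4.\end{aligned}$$

Some $j\in T$ does at least as well as the average. ∎

**Lemma 4.5 (Surviving candidates lie near means).** *If $\|z-\mu\|\le2R$ and $\mathcal X(z,\rho)\ne\emptyset$, then $\|z-\mu_s\|\le3\rho$ for some $s\ge0$.*

*Proof.* Suppose that $t_s:=\|z-\mu_s\|>3\rho$ for all $s\ge0$. Then $h_s\le t_s+128\rho\le44t_s$. Let $w$ be the diagonal of a matrix in $\mathcal X(z,\rho)$. Apply Lemmas 3.1(a) and 4.1 to $T_0,\dots,T_p$ with center $z$, and use (4.3):

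$$m=|w|\le4\cdot44^2\gamma^2m+\frac{8m\tau^2}{9\rho^2}+\frac{4m}9<m.$$

This is a contradiction. ∎

Call $i\in T$ *on track* at the start of a round if $\|c_i-\mu\|\le R/2$. Initially every $i\in T$ is on track, because $\|a_i-\mu\|^2\le W\le m\tau^2$.

Consider a round in which some index is on track. Lemma 4.4 supplies a candidate within $\rho/2$ of $\mu$, and Lemma 3.1(b,c) shows that it is not discarded. Thus $\mathcal Z$ contains a point $z^*$ with $\|z^*-\mu\|\le6.5\rho\le R/8$. In Step 3, every on-track index has $z^*$ available, and it chooses some $z\in\mathcal Z$ within $2R$ of $\mu$. It goes off track only if $\|z-\mu\|>R/4$.

By Lemma 4.5, each such bad choice $z$ is within $3\rho$ of some $\mu_s$ with $s\ge1$ and $h_s\le3R$. Distinct points of $\mathcal Z$ are more than $6\rho$ apart, so they correspond to distinct $s$. By (2.4) with $z'=z^*$ and $t=R/16$, each bad $z$ is chosen by at most $256W/R^2$ on-track indices. Since $R$ halves in each round, the total number of indices lost is at most

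$$\sum_{s\ge1}\ \sum_{R\ge h_s/3}\frac{256W}{R^2}\le3072\sum_{s\ge1}\frac W{h_s^2}\le3072\,\eta|T|\le\frac{|T|}2.$$

By induction, at least half of $T$ is on track in every round.

In the last round $R<2^{11}\tau$, while (4.3) gives $h_s\ge2^{20}\tau>3R$ for all $s\ge1$. By Lemma 4.5, $z^*$ is then the only point of $\mathcal Z$ within $2R$ of $\mu$. All on-track indices choose it, so it is returned, and $\|z^*-\mu\|\le2^8\tau$. It follows that $\|M_{z^*}(\mathbf 1_T)\|\le W+2^{16}|T|\tau^2\le2^{18}m\tau^2$. Therefore $\mathcal L$ has an entry $(c,\lambda,w)$ with

$$\mathbf 1_T\in\mathcal W(c,\lambda),\qquad\lambda\le\alpha W(T). \tag{4.5}$$

If $W=0$, the entry with $c=\mu$ and $\lambda=0$ satisfies (4.5).

For this entry $|w|\ge|T|$. Lemma 4.2 with $\beta=\alpha$ then gives $\|w-\mathbf 1_T\|_1\le2w(T^c)\le32\alpha\eta|T|$. Lemma 4.3 gives the bound on the mean. ∎

## 5 Failure of the size-free condition

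Part (a) below shows that (1.2) does not allow even the means to be located by a list of polynomial length. Parts (b) and (c) explain the form of Theorem 4.1. The example in (c) is from [8].

**Proposition 5.1.**

*(a) For every $C\ge1$ there is an integer $t$ with the following property. For each even $d$, some data set of $n=d^t$ points in $\mathbb R^d$ has at least $e^{d/8}/(d+1)$ partitions into two clusters that satisfy (1.2). They share the same sizes and the same $h_{12}$, and the means of their smaller clusters are pairwise at least $h_{12}/2$ apart.*

*(b) Let $1\le j\le m/4$ and $\eta=2j/m$. There is a data set of $2m$ points for which any list of sets that matches every $\eta$-isolated set of size $m$ to within $\eta m/4$ points has length at least $2^{j-1}$.*

*(c) For every $\eta>0$, some data set has two different $\eta$-separated partitions into three clusters, with the same sizes, both satisfying (4.1).*

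*Proof.* (a) Let $t=\lceil16C^2\rceil$. For $I\in[d]^t$, put $a_I=e_{I_1}+\dots+e_{I_t}$, where the $e_k$ are the standard basis vectors. The data have mean $(t/d)\mathbf 1$ and covariance at most $t/d$ times the identity.

For $J\subset[d]$ of size $d/2$, let $T_1=J^t$ and let $T_2$ be its complement. Then $\mu_1=(2t/d)\mathbf 1_J$ and $\sigma_1^2\le2t/d$. Since $n_2\ge n/2$, also $\sigma_2^2\le2t/d$. The distance from $\mu_1$ to the overall mean is $t/\sqrt d$, so $h_{12}=(n/n_2)\,t/\sqrt d$. Hence

$$h_{12}\ge t/\sqrt d\ge4C\sqrt{t/d}\ge C\sqrt2\,(\sigma_1+\sigma_2).$$

There are at least $2^d/(d+1)$ choices of $J$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ of them. Greedy selection gives at least $e^{d/8}/(d+1)$ sets with pairwise symmetric differences at least $d/4$. The corresponding means are at least $t/\sqrt d\ge h_{12}/2$ apart.

(b) Put $m+j$ points at $0$ and $m-j$ points at $1$ on the line. Let $T$ be any $m$ of the points at $0$, and treat its complement as one group. The left side of (2.1) is $jm/(m-j)\le\eta m$. There are $\binom{m+j}j$ such sets, and one set is within $j/2$ points of at most $\sum_{l\le j/2}\binom{m+j}l$ of them. For $l<j$ we have $\binom{m+j}{l+1}\ge4\binom{m+j}l$, so this sum is at most $2^{1-j}\binom{m+j}j$.

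(c) Put equally many points at $0$, $1$, $x$ and $x+1$, with $x$ large. Merge either the first two groups or the last two. ∎

## 6 Application to log-concave mixtures

**Proposition 6.1.** *Let each $T_r$ be an i.i.d. sample from a log-concave distribution on $\mathbb R^d$. With probability at least $1-1/n$, every $T_r$ is $(19,b)$-gap-free with $b=Cd^2\log n$, for an absolute constant $C$.*

*Proof.* Let $\mathbb P$ be the law of the points of $T_r$. The Lovász–Simonovits inequality [14], in the form given by Guédon [11], states that

$$1-\mathbb P(t\mathcal E)\le\big(1-\mathbb P(\mathcal E)\big)^{(t+1)/2}$$

for log-concave $\mathbb P$, centrally symmetric convex $\mathcal E$ and $t\ge1$. Hence $\mathbb P(19\mathcal E)\ge\min\{3\mathbb P(\mathcal E),0.95\}$.

For a class of VC dimension $v$, the relative Vapnik–Chervonenkis inequalities [5, Section 5] give the following with probability $1-n^{-2}$. Every set in the class has empirical frequency within $O(\sqrt{\mathbb P(\mathcal E)\kappa}+\kappa)$ of $\mathbb P(\mathcal E)$, where $\kappa=v\log n/n_r$. Ellipsoids have $v=O(d^2)$. Thus, for $C$ large, every ellipsoid satisfies

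$$\big||T_r\cap\mathcal E|-n_r\mathbb P(\mathcal E)\big|\le0.01\,n_r\mathbb P(\mathcal E)+0.01\,b.$$

If $x=|T_r\cap\mathcal E|\ge b$, then $n_r\mathbb P(\mathcal E)\ge0.98x$, and so

$$|T_r\cap19\mathcal E|\ge\min\{2.9x,\,0.94n_r\}-0.01x\ge\min\{2x,\,0.9n_r\}.$$

A union bound over $r$ completes the proof. ∎

Theorem 4.3 therefore clusters any log-concave mixture whose sample satisfies (2.2) with a small absolute constant, provided each component has at least $m_0\ge3CKd^2\log n$ points. The weights are otherwise arbitrary. The corresponding result in [8] requires components that are well conditioned and high dimensional, and neither is needed here.

## 7 Discussion

The separation required of two clusters can be made to depend on those two clusters alone, apart from the factor $\sqrt K$ already present in (1.1). It must reflect their relative sizes, as (1.3) does and (1.2) does not. Locality costs uniqueness, which is why the general theorem returns a list.

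Since there can be $\lfloor n/m_0\rfloor$ disjoint isolated clusters, the list length is optimal up to the factor $\log(n\Delta)$. We do not know whether this factor can be removed. The constants are large and the algorithm solves many SDPs, so a fast spectral version would be of interest. It is also open whether, for large $K$ and without the gap-free assumption, some well-separated partition into exactly $K$ clusters can be selected from the list in polynomial time.

## Appendix A. Proof of Theorem 4.2

For each $T_r$, take the entry given by (4.5). Its center satisfies (4.2) by Lemma 4.2.

*Part (a).* By (2.2), $\sigma_r,\sigma_s\le\sqrt\eta\,h_{rs}$. So $c_r$ and $c_s$ are within $h_{rs}/4$ of $\mu_r$ and $\mu_s$, respectively. By (2.4) with $t=h_{rs}/4$, at most $16W_r/h_{rs}^2$ points of $T_r$ are assigned to $c_s$. Summing over $s$ in both directions gives $|\widehat T_r\triangle T_r|\le16\eta n_r$.

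*Part (b).* Suppose $|\widehat T_r\triangle T_r|\le\delta n_r$ for all $r$, where $\delta\le16\eta_0$ is known. We give a step that halves $\delta$. Starting from $\delta=16\eta_0$, after $\lceil\log_2n\rceil$ steps no error remains.

For each $r$, minimize $\|M_{c_r}(w)\|$ over $w\in[0,1]^n$ supported on $\widehat T_r$ with $|w|\ge(1-2\delta)|\widehat T_r|$. Put $\nu_r=\mu(w)$, and reassign each point to the nearest $\nu_r$.

The indicator of $\widehat T_r\cap T_r$ is feasible for this program, and $\|M_{c_r}(\mathbf 1_{T_r})\|\le10\alpha W_r$ by (4.2). So $w$ and $\mathbf 1_{T_r}$ both lie in $\mathcal W(c_r,10\alpha W_r)$. Also $\|w-\mathbf 1_{T_r}\|_1\le4\delta n_r$. By Lemma 4.3, the error $f_r=\nu_r-\mu_r$ satisfies

$$\|f_r\|\le\theta\sigma_r,\qquad\theta^2:=1000\,\alpha\delta\le1/4.$$

Fix $r\ne s$, and write $h=h_{rs}$ and $g=\sigma_r+\sigma_s$. If $g=0$, no point of $T_r$ is assigned to $\nu_s$. Otherwise, let $i\in T_r$ satisfy $\|a_i-\nu_s\|\le\|a_i-\nu_r\|$. Expanding the squares and using (4.1) and $\|f_r\|\le h$,

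$$2\langle a_i-\mu_r,f_s-f_r\rangle\ge2hg-2h\|f_s\|-\|f_r\|^2\ge2hg(1-\theta)\ge hg.$$

Since $\|f_s-f_r\|\le\theta g$, (2.3) bounds the number of such $i$ by $4\theta^2W_r/h^2$. The new error of cluster $r$ is thus at most $4\theta^2\eta n_r=4000\,\alpha\eta\,\delta n_r\le\delta n_r/2$. ∎

## Appendix B. Proof of Theorem 4.3

Let $L=800\Lambda^2$. Call an entry *closed* if

$$N(c,\lambda)\ge m_0\qquad\text{and}\qquad N(c,L\lambda)\le1.005\,N(c,\lambda).$$

The algorithm scans the closed entries of $\mathcal L$ in increasing order of $\lambda$. It accepts an entry with weights $w$ unless that entry is *blocked*, meaning that $\langle w,w'\rangle\ge|w'|/2$ for the weights $w'$ of an entry already accepted. It returns the accepted centers.

Say that an entry *captures* $r$ if $w(T_r)\ge0.8n_r$.

**Lemma B.1.** *Every closed entry captures some $r$.*

*Proof.* Write $N=N(c,\lambda)=|w|$. For $Q\succeq0$, put $q(x)=(x-c)^TQ(x-c)$ and $q_i=q(a_i)$. The minimax theorem on the compact set $[0,1]^n$ gives

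$$N(c,L\lambda)=\inf_{Q\succeq0}\Big\{L\lambda\operatorname{tr}Q+\sum_i(1-q_i)_+\Big\}.$$

Choose $Q$ for which the expression in braces is at most $1.01N$. Then

$$\sum_iw_iq_i\le\lambda\operatorname{tr}Q\le\frac N{400\Lambda^2},$$

$$\sum_i(1-w_i)(1-q_i)_+\le1.01N-\sum_iw_i(1-q_i)\le0.0125N.$$

Let $\mathcal E=\{q\le1/(2\Lambda^2)\}$, so that $\Lambda\mathcal E=\{q\le1/2\}$. Define

$$\omega_r=w(T_r),\qquad\delta_r=w(T_r\setminus\mathcal E)+\sum_{i\in T_r\cap\Lambda\mathcal E}(1-w_i).$$

The two bounds above give $\sum_r\delta_r\le0.005N+0.025N=0.03N$. Since $N\ge3Kb$,

$$\sum_r(\omega_r-10\delta_r-2b)\ge0.7N-2Kb>0.$$

Choose $r$ with $\omega_r>10\delta_r+2b$. Then

$$|T_r\cap\mathcal E|\ge\omega_r-\delta_r>0.9\,\omega_r\ge b,\qquad|T_r\cap\Lambda\mathcal E|\le\omega_r+\delta_r<1.1\,\omega_r<2|T_r\cap\mathcal E|.$$

As $T_r$ is gap-free, $|T_r\cap\Lambda\mathcal E|\ge0.9n_r$. Hence $\omega_r\ge0.9n_r/1.1>0.8n_r$. ∎

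Call an entry *good for $r$* if it captures $r$ and $\lambda\le\alpha W_r$. By Lemma 4.2 and (2.2), such an entry satisfies (4.2), and

$$w(T_r^c)\le0.01n_r,\qquad w(T_s)\le0.01n_s\quad(s\ne r).$$

Let $e_r$ be the entry given by (4.5) for $T_r$. It is good for $r$. It is also closed, because $N(c,\lambda)\ge n_r$, while Lemma 4.2 with $\beta=L\alpha$ gives $N(c,L\lambda)\le(1+16L\alpha\eta)n_r\le1.005n_r$.

Now let $w'$ be the weights of an accepted entry that is good for $s$. Two facts hold.

1. It blocks every later entry $w$ that captures $s$, since $\langle w,w'\rangle\ge w(T_s)+w'(T_s)-n_s\ge0.6n_s\ge|w'|/2$.
2. It does not block an entry $w$ that is good for $r\ne s$, since $\langle w,w'\rangle\le w(T_s)+w'(T_s^c)\le0.02n_s<|w'|/2$.

We show by induction that every accepted entry is good for some cluster. Suppose this holds for all entries accepted so far, and consider the next one accepted. By Lemma B.1 it captures some $r$. If its $\lambda$ exceeded $\alpha W_r$, then $e_r$ would have been scanned earlier. Either $e_r$ was accepted or, by Fact 2, it was blocked by an entry good for $r$. In both cases Fact 1 shows that the present entry is blocked, a contradiction. So it is good for $r$.

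The same argument applied to $e_r$ shows that some entry good for $r$ is accepted, and Fact 1 shows that only one is. No entry is good for two clusters. The algorithm therefore returns exactly $K$ centers, and they satisfy (4.2). ∎

## References

[1] D. Achlioptas and F. McSherry. On spectral learning of mixtures of distributions. *COLT*, 2005.

[2] A. A. Amini and E. Levina. On semidefinite relaxations for the block model. *Ann. Statist.* 46, 2018. arXiv:1406.5647.

[3] P. Awasthi and O. Sheffet. Improved spectral-norm bounds for clustering. *APPROX-RANDOM*, 2012. arXiv:1206.3204.

[4] C. Bhattacharyya, R. Kannan and A. Kumar. How many clusters? An algorithmic answer. *SODA*, 2022.

[5] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.

[6] M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. *STOC*, 2017.

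[7] I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li and K. Tian. Clustering mixture models in almost-linear time via list-decodable mean estimation. *STOC*, 2022. arXiv:2106.08537.

[8] I. Diakonikolas, D. M. Kane, J. C. H. Lee and T. Pittas. Clustering mixtures of bounded covariance distributions under optimal separation. arXiv:2312.11769, 2023.

[9] D. Dmitriev, R.-D. Buhai, S. Tiegel, A. Wolters, G. Novikov, A. Sanyal, D. Steurer and F. Yang. Robust mixture learning when outliers overwhelm small groups. arXiv:2407.15792, 2024.

[10] U. Feige and M. Seltser. On the densest $k$-subgraph problem. Technical report, Weizmann Institute, 1997.

[11] O. Guédon. Kahane–Khinchine type inequalities for negative exponent. *Mathematika* 46, 1999.

[12] A. Kumar and R. Kannan. Clustering with spectral norm and the $k$-means algorithm. *FOCS*, 2010. arXiv:1004.1823.

[13] X. Li, Y. Li, S. Ling, T. Strohmer and K. Wei. When do birds of a feather flock together? $k$-means, proximity, and conic programming. *Math. Program.* 179, 2020. arXiv:1710.06008.

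[14] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4, 1993.

[15] J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
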